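\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\wh}{\widehat}
\newcommand{\sm}{\setminus}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\U}{\mathcal{U}}

\title{Short pairs of almost affine codes for arbitrary access structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The rank functions of an almost affine code and of an almost affine subcode differ by the rank function of a demi-matroid. We prove a converse for codes whose coordinates are grouped into $n$ blocks. Every nonnegative integer function $\rho$ on the sets of blocks that vanishes on a nonempty family closed under subsets, and is strictly increasing elsewhere, is such a difference. The blocks have length $4n(\max\rho+1)$, and the alphabet is large. In particular, every access structure has a pair of length $4n^2(n+1)$ whose projections differ exactly on the qualified sets of blocks, whereas multilinear pairs can require exponential length. We also construct a pair with no analogue of cosets: no almost affine code with the first matroid can be partitioned into almost affine codes with the second.
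\end{abstract}

\section{Introduction}

In~\cite{OW}, Ozarow and Wyner hide a message from an intruder, who reads some of the transmitted symbols, by sending a random word from a coset of a linear code. In~\cite{LMVC}, the intruder also knows a part of the message, and this leads to pairs $C_2\subset C_1$ of linear codes. If the messages are the cosets of $C_2$ in $C_1$, then a set $S$ of positions leaks $r_1(S)-r_2(S)$ symbols, where $r_1$ and $r_2$ are the rank functions of the two codes.

In~\cite{SA}, Simonis and Ashikhmin introduce almost affine codes, which have rank functions but need not have any algebraic structure. In~\cite{JV}, Johnsen and Verdure extend a result of~\cite{BJM} by showing that $r_1-r_2$ is the rank function of a demi-matroid for every pair of such codes. They also show that it measures the leakage for certain pairs in which $C_1$ is assembled from disjoint copies of $C_2$. Their work suggests two questions. Which functions $r_1-r_2$ occur? And does an almost affine subcode always have something like cosets, so that every pair describes a wire-tap scheme?

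For linear and multilinear codes, the first question is one about secret sharing. Give each of $n$ participants a block of $b$ coordinates, and ask that $r_1-r_2$ be positive exactly on the qualified sets of an access structure. A multilinear pair with this property gives a multilinear secret sharing scheme of information ratio at most $b$. In~\cite{BBPT} this ratio is shown to be superpolynomial in the worst case, and Khazaei~\cite{Kh}, building on~\cite{PR}, has recently shown that it is exponential. All constructions for arbitrary access structures that we know of, linear or not, are exponential as well (see e.g.~\cite{AN}).

In the present paper we show that pairs of almost affine codes behave very differently. Call an integer function $\rho$ on the sets of participants \emph{steep} if it is zero on the unqualified sets of some access structure, and positive and strictly increasing on the qualified ones. Our main result, Theorem~\ref{main}, says that every steep function is equal to $r_1-r_2$, on unions of blocks, for a pair with $b=4n(\max\rho+1)$. Thus $b=4n(n+1)$ is enough for every access structure, and every demi-matroid is obtained after scaling and rounding. Both matroids of the pair are multilinear, so the exponential gain comes from the inclusion alone. The alphabets are very large, and depend on $\rho$.

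These pairs are not secret sharing schemes, since we construct one subcode and not a partition into subcodes. This distinction cannot be removed in general. In Theorem~\ref{nocosets} we answer the second question negatively, by a pair for which any such partition, over any alphabet, would violate the Zhang--Yeung inequality~\cite{ZY}.

Two earlier results are close in spirit. The number $r_1(S)-r_2(S)$ is the relative entropy of two marginal distributions, and Ibinson, Linden and Winter~\cite{ILW} show that such relative entropies satisfy no linear inequality beyond nonnegativity and monotonicity. Their result gives neither almost affine codes nor short blocks. Mat\'u\v{s}~\cite{Ma} splits the elements of a polymatroid into matroid elements, as we do, but for limits of entropy functions and not for actual codes. In our proofs we borrow three ideas. Indexing a space by all Boolean functions, and then translating by a given one, is due to Potechin~\cite{Po} and to Applebaum and Arkis~\cite{AA}. Products of differences with vanishing marginals come from the theory of integral designs~\cite{GJ}. Removing multiplicities with an auxiliary linear structure is the block spreading method of Wilson and Blanchard (see~\cite{Bl}).

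Section~\ref{prel} contains the preliminaries. In Section~\ref{local} we build linear codes with prescribed ranks whose projections are equivalent wherever the prescriptions agree. In Section~\ref{pairs} we turn such linear codes, which need not be nested, into nested almost affine codes. Section~\ref{appl} gives the main result, its consequences, and the example without cosets.

\section{Matroids, polymatroids and almost affine codes}\label{prel}

We refer to~\cite{O} for matroids and polymatroids. The symbol $\subset$ allows equality.

\subsection{Almost affine codes}

Throughout, $E=\{1,\dots,n\}$, $b$ is a positive integer, and $\wh X=X\times\{1,\dots,b\}$ for $X\subset E$. Our codes have coordinate set $\wh E$, and $\wh{\{i\}}$ is called block $i$. A subscript $S$ denotes projection to $S\subset\wh E$.

\begin{definition}
Let $A$ be a finite set with $|A|\geqslant2$. A nonempty code $C\subset A^{\wh E}$ is \emph{almost affine} if $r(S)=\log_{|A|}|C_S|$ is an integer for every $S\subset \wh E$. It is \emph{multilinear} if moreover $A$ is a vector space over a finite field and $C$ is a subspace. A \emph{pair} consists of two almost affine codes $C_2\subset C_1$ on the same alphabet. Their functions $r$ are written $r_1$ and $r_2$.
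\end{definition}

By~\cite{SA}, $r$ is the rank function of a matroid, and all fibres of $C\to C_S$ have the same size. A \emph{demi-matroid} is given by an integer set function that vanishes at $\emptyset$ and grows by $0$ or $1$ when an element is added. By~\cite[Theorem 3]{JV}, $r_1-r_2$ is such a function for every pair.

\begin{definition}
An \emph{access structure} is a family of subsets of $E$, called \emph{qualified}, that is closed under supersets and contains $E$ but not $\emptyset$. A pair \emph{detects} it if $(C_1)_{\wh X}\neq(C_2)_{\wh X}$ holds exactly for the qualified $X$. A function $\rho:2^E\to\N$ is \emph{steep} if the sets $X$ with $\rho(X)>0$ form an access structure, and $\rho(X)<\rho(Y)$ whenever $X\subsetneq Y$ and $\rho(Y)>0$.
\end{definition}

\subsection{Natural matroids and steps}

A \emph{strict polymatroid} is a strictly increasing function $h:2^E\to\N$ with $h(\emptyset)=0$ such that
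\[h(X)+h(Y)>h(X\cup Y)+h(X\cap Y)\]
whenever neither of $X,Y$ contains the other. We always assume that $h(\{i\})<b$ for all $i$. The \emph{natural matroid} $M(h)$ on $\wh E$ has rank function
\begin{equation}\label{natural}
r_h(S)=\min_{W\subset E}\big(h(W)+|S\sm\wh W|\big),
\end{equation}
and $S$ is independent if and only if $|S\cap\wh W|\leqslant h(W)$ for all $W$. A set $W$ attaining the minimum is a \emph{minimizer} for $S$. Since $h(\{i\})<b$, a minimizer contains every $i$ whose block lies in $S$. In particular $r_h(\wh X)=h(X)$.

\begin{definition}
A \emph{step} of $h$, from $X$ to $Y$, is a triple $\sigma=(X,Y,D)$ with $X\subsetneq Y\subset E$, $D\subset\wh Y\sm\wh X$, $|D|=h(Y)-h(X)$, and
\[|D\cap\wh W|<h(W)-h(X)\quad\text{for }X\subsetneq W\subsetneq Y.\]
We put $V_\sigma=\wh X\cup D$.
\end{definition}

\begin{lemma}\label{steps}
Let $h$ be a strict polymatroid.
\begin{enumerate}
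\item[(a)] For a step $\sigma=(X,Y,D)$, the minimizers for $V_\sigma$ are exactly $X$ and $Y$. The blocks contained in $V_\sigma$ are those of $X$, and the blocks meeting $V_\sigma$ are those of $Y$.
\item[(b)] Let $X\subsetneq Y$, and let $B$ be a basis of $\wh Y$ containing a basis of $\wh X$. Then $B\sm\wh X$ is the union of the sets $D$ in a chain of consecutive steps from $X$ to $Y$.
\item[(c)] If $\sigma=(X,Y,D)$ and $\sigma'=(X',Y',D')$ are steps with $V_{\sigma'}\subset V_\sigma$, then $Y'\subset X$ or $\sigma'=\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A minimizer $W$ contains $X$. Each of its blocks meets $V_\sigma$, since $h$ is strictly increasing, so $W\subset Y$. For $X\subset W\subset Y$ the value in (\ref{natural}) is $h(W)+|D|-|D\cap\wh W|\geqslant h(Y)$, with equality exactly at $X$ and $Y$. The statements about blocks follow because $X$ and $Y$ are minimizers.

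(b) Take a maximal chain from $X$ to $Y$ of sets $W$ with $|B\cap\wh W|=h(W)$.

(c) By (a), $X'\subset X$ and $Y'\subset Y$. Suppose $Y'\not\subset X$. The definition of a step, applied to $\sigma'$ and to $\sigma$, gives
\[h(Y')-h(X\cap Y')\leqslant|D'\sm\wh X|\leqslant|D\cap\wh{Y'}|\leqslant h(X\cup Y')-h(X).\]
By submodularity these are equalities. Hence $X\cap Y'=X'$ and $X\cup Y'=Y$, and strictness gives $X\subset Y'$. So $X'=X$, $Y'=Y$ and $D'=D$.
\end{proof}

By (a), there are at most $t=2^{nb}$ steps. We keep this notation.

\subsection{Generic linear forms}

Let $\F$ be a field with $q$ elements. We use Rado's theorem in the following form~\cite{Lo}: if $U_1,\dots,U_k$ are subspaces of a vector space, then generic vectors $u_j\in U_j$ have rank
\[\min_{J\subset\{1,\dots,k\}}\Big(\dim\sum_{j\in J}U_j+k-|J|\Big).\]
Here generic means outside the zero set of a nonzero polynomial of degree at most $k$. Several such conditions can be met at once if $q$ is \emph{large}. By this we always mean that $q$ exceeds a bound depending only on $n$, $b$, and the number and dimensions of the spaces involved.

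A linear map of $(\F^N)^{\wh E}$ is \emph{blockwise} if it is a direct sum of invertible maps on the $n$ blocks. A linear code $L\subset(\F^N)^{\wh E}$ is \emph{well split} if
\[\dim L_S=\min_{W\subset E}\big(\dim L_{\wh W}+N|S\sm\wh W|\big)\quad\text{for all }S\subset\wh E.\]
Apply Rado's theorem to the spaces of forms on $L$ spanned by the blocks. It shows that, for large $q$, one generic blockwise map makes all codes in a given finite family well split.

\section{Linear codes that agree locally}\label{local}

Put $\eps=2^{-n-2}$ and $h_0(X)=4\sum_{k=1}^n\min(|X|,k)$. Let $\F_0$ be a finite field of characteristic $2$ with more than $n$ elements.

\begin{proposition}\label{family}
Let $\kappa$ be a positive integer and $b=4n\kappa$. There are an integer $u\geqslant1$, a finite $2$-group $\Gamma$ of blockwise linear maps of $(\F_0^u)^{\wh E}$, and a linear code $P(\varphi)\subset(\F_0^u)^{\wh E}$ for each $\varphi:2^E\to\eps\N\cap[0,\kappa]$ with $\varphi(\emptyset)=0$, such that:
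\begin{enumerate}
\item[(a)] $\dim P(\varphi)_{\wh X}=u(\kappa h_0(X)-\varphi(X))$ for all $X$;
\item[(b)] if $\varphi$ and $\varphi'$ agree on all subsets of $X$, then $P(\varphi)_{\wh X}$ and $P(\varphi')_{\wh X}$ are in the same $\Gamma$-orbit.
\end{enumerate}
\end{proposition}

\begin{proof}
We first treat a function $f:2^E\to\{0,1\}$ with $f(\emptyset)=0$. View $2^E$ as a group under symmetric difference, written $+$. Let $U$ be the $\F_0$-space whose basis is the set of all pairs $(a,a')$ of functions $2^E\to\F_2$. Write $\dim U=2u_0$. For $j=0,1$, let $U^j$ be spanned by the pairs with $a(\emptyset)=j$. Let $\chi$ be the indicator function of $\{\emptyset\}$. The permutations
\[\tau_X(a,a')=(a(\cdot+X),a'(\cdot+X)),\qquad\pi_f(a,a')=(a+f,a'+\chi)\]
define linear maps of $U$, and $\tau_X\pi_f\tau_X$ maps $U^0$ onto $U^{f(X)}$.

Choose distinct nonzero $\lambda_1,\dots,\lambda_n\in\F_0$, and put $x_i=\lambda_i\tau_{\{i\}}$. These operators commute and are invertible. Their differences are invertible too, since $(x_i-x_j)^2=(\lambda_i-\lambda_j)^2$. So interpolation and division work as usual for polynomials $p=\sum p_js^j$ with coefficients in $U$, evaluated by $p(x_i)=\sum x_i^jp_j$.

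For $1\leqslant k\leqslant n$, consider the pairs $(p,p')$ of such polynomials of degree at most $k$ with
\[p_k\in U^0,\qquad p'_k\in U^1,\qquad p'_0=\pi_fp_0.\]
They form a space of dimension $4ku_0$. Let $G_k(f)$ be the code that has $(p(x_i),p'(x_i))$ in block $i$. We compute its projection to the blocks of $X$.
\begin{itemize}
\item If $|X|<k$, all values occur, already with $p_0=p_k=p'_0=p'_k=0$.
\item If $|X|>k$, the values determine $(p,p')$.
\item If $|X|=k$, the values vanish exactly when $p=\prod_{i\in X}(s-x_i)\,v$ and $p'=\prod_{i\in X}(s-x_i)\,v'$. The conditions become $v\in U^0$, $v'\in U^1$ and $v'=\tau_X\pi_f\tau_Xv$. So the kernel has dimension $u_0f(X)$.
\end{itemize}
Thus $G(f)=\bigoplus_kG_k(f)$ has blocks of dimension $4nu_0$, and its projection to the blocks of $X$ has dimension $u_0(h_0(X)-f(X))$.

The permutations $(a,a')\mapsto(a+\Theta a',a')$, with $\Theta$ linear over $\F_2$, form a $2$-group $\Gamma_0$. We let it act simultaneously on all copies of $U$. Suppose that $\Delta=f+f'$ (modulo $2$) vanishes on the subsets of $X$, and define $\gamma\in\Gamma_0$ by
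\[\Theta a'=\sum_{W\subset X}a'(W)\,\Delta(\cdot+W).\]
Then $\gamma$ commutes with $x_i$ for $i\in X$. It preserves $U^0$ and $U^1$, because $(\Theta a')(\emptyset)=0$. Also $\gamma\pi_f=\pi_{f'}\gamma$, because $\Theta\chi=\Delta$. Applying $\gamma$ to the coefficients of $p$ and $p'$, we see that it maps the projection of $G(f)$ to the blocks of $X$ onto that of $G(f')$.

Finally, let $f_j$ be the indicator function of $\{X:\varphi(X)\geqslant j\eps\}$, and take
\[P(\varphi)=\bigoplus_{j=1}^{\kappa/\eps}G(f_j),\qquad\Gamma=\Gamma_0^{\kappa/\eps},\qquad u=u_0/\eps.\]
The blocks have dimension $bu$, and (a) and (b) follow.
\end{proof}

\section{Pairs of almost affine codes}\label{pairs}

Given a steep function $\rho$, call $X$ qualified if $\rho(X)>0$. Let $g(X)$ be the number of qualified subsets of $X$, and put
\[\ell=\rho-\eps g.\]
Since $\rho$ is steep and $\eps g\leqslant1/4$, the function $\ell$ is nondecreasing, and vanishes exactly on the unqualified sets. Its values are called \emph{levels}. This section is devoted to the following result.

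\begin{theorem}\label{lifting}
Let $h_1,h_2$ be strict polymatroids such that $h_1(\{i\})<b$ for all $i$ and $\rho=h_1-h_2$ is steep. Suppose we are given a finite field $\F_0$ of characteristic $2$, an integer $u\geqslant 1$, a finite $2$-group $\Gamma$ of blockwise linear maps of $(\F_0^u)^{\wh E}$, and linear codes $L$ and $P_c$ in this space, one $P_c$ for each level $c$, such that for all $X$:
\begin{description}
\item[(H1)] $\dim L_{\wh X}=u\big(h_1(X)+\eps(2^{|X|}-1)\big)$;
\item[(H2)] $\dim(P_c)_{\wh X}=u\big(h_1(X)-\min(\ell(X),c)\big)$;
\item[(H3)] the codes $(P_c)_{\wh X}$ with $c\geqslant\ell(X)$ lie in one $\Gamma$-orbit.
\end{description}
Then there is a pair $C_2\subset C_1$ of almost affine codes with matroids $M(h_2)$ and $M(h_1)$, on an alphabet whose size is a power of $2$.
\end{theorem}

We first construct a probability distribution with the independence properties of $M(h_1)$. Its support includes words made entirely from the smallest code $P_{\ell(E)}$. We then make this distribution uniform by adding labels, and store the labels in a copy of $L$. This gives $C_1$. The same storing procedure, with the two parts of the alphabet interchanged, gives $C_2$.

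\subsection{From regular systems to almost affine codes}

In this subsection and the next, $h$ is a strict polymatroid.

\begin{definition}
A \emph{system} over an alphabet $A$ is a finite set $\Omega$ with a map $w:\Omega\to A^{\wh E}$ and surjections $\xi_X:\Omega\to\Omega_X$ for $X\subset E$. We require that $\xi_\emptyset$ is constant, that $\xi_E$ is injective, that $\xi_Y$ determines $\xi_X$ for $X\subset Y$, and that $\xi_X$ determines $w_{\wh X}$.

A signed measure $\mu$ on $\Omega$ is \emph{balanced} at the step $(X,Y,D)$ if, for each $x\in\Omega_X$, the number $\mu\{\xi_X=x,\,w_D=a\}$ is the same for all $a\in A^D$.

The system is \emph{$h$-regular with excess $\delta$} if the counting measure is balanced at every step, each $\xi_X$ has fibres of equal size, and $|\Omega_X|=|A|^{h(X)}q^{\delta(X)}$ with $\delta(X)$ an integer.
\end{definition}

In a regular system, the fibres of the map $\Omega_Y\to\Omega_X\times A^D$ are called the \emph{cells} of the step. Each has $q^{\delta(Y)-\delta(X)}$ elements. So $\delta$ is nondecreasing, by Lemma~\ref{steps}(b), and $\delta(\emptyset)=0$.

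Let $\mathcal L$ be a finite family of well split codes in $(\F^N)^{\wh E}$. We call it \emph{suitable} for $(h,\delta)$ if there are integers $e_W\geqslant2t\delta(W)$ such that all $L\in\mathcal L$ satisfy
\[\dim L_{\wh X}=Nh(X)+e(X),\quad\text{where } e(X)=\sum_{\emptyset\neq W\subset X}e_W\text{ and }3e(E)\leqslant N.\]
For such a family we choose generic linear forms on $(\F^N)^{\wh E}$, called \emph{checks}. Each check has a \emph{place} $Y\subset E$, and involves only the coordinates in a set called its \emph{window}.
\begin{itemize}
\item For each step $\sigma=(X,Y,D)$ we take $\delta(Y)-\delta(X)$ checks with place $Y$ and window $V_\sigma$. Together they form a map $\psi_\sigma$.
\item For each $Y\neq\emptyset$ we take some \emph{plain} checks with place $Y$ and window $\wh Y$. Their numbers are such that, for every $Y$, exactly $e(Y)+\delta(Y)$ checks have their place contained in $Y$.
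\end{itemize}
By M\"obius inversion, the required number of plain checks with place $Y$ is at least $e_Y-2^n\delta(Y)-t\delta(Y)\geqslant0$.

\begin{lemma}\label{checks}
For large $q$, the following holds on every $L\in\mathcal L$.
\begin{enumerate}
\item[(a)] Let $\sigma=(X,Y,D)$ be a step. The coordinate forms of $D$, together with the checks outside $\psi_\sigma$ whose place is not contained in $X$, are linearly independent modulo the coordinate forms of $\wh X$. Moreover, $v_{V_\sigma}$ and the values of the checks with place contained in $Y$ determine $v_{\wh Y}$, for $v\in L$.
\item[(b)] Let $D\subset\wh E\sm\wh X$ satisfy $|D\cap\wh W|<h(W)-h(X)$ for all $W\supsetneq X$. The coordinate forms of $D$, together with all checks whose place is not contained in $X$, are linearly independent modulo the coordinate forms of $\wh X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $L$ is well split and $e(E)<N$, we have
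\[\dim L_S=Nr_h(S)+\min\{e(W):W\text{ is a minimizer for }S\}.\]
Put $V=\wh X\cup D$. In both cases $X$ is the smallest minimizer for $V$, so $\dim L_V=\dim L_{\wh X}+N|D|$. Take a nonempty set of $k$ of the checks in question, and let $S$ be the union of $V$ and their windows. By Rado's theorem it is enough to show that $\dim L_S-\dim L_V\geqslant k$.

If $r_h(S)>r_h(V)$, this difference is at least $N-e(E)\geqslant e(E)+\delta(E)\geqslant k$. This always happens in case (b). Indeed, $X$ is then the only minimizer for $V$, while a window with place $Y'\not\subset X$ spans $\wh{Y'}$ in $M(h)$, and every minimizer for $V\cup\wh{Y'}$ contains $Y'$.

Suppose now that $r_h(S)=r_h(V)$, in case (a). A minimizer $W$ for $S$ is then a minimizer for $V$ with $S\sm V\subset\wh W$. By Lemma~\ref{steps}(a) and (c) we have $S\neq V$, so $W=Y$. Hence all $k$ places are contained in $Y$, and
\[k\leqslant e(Y)+\delta(Y)-e(X)-\delta(X)-(\delta(Y)-\delta(X))=e(Y)-e(X).\]
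This is $\dim L_S-\dim L_V$, as required. It is also $\dim L_{\wh Y}-\dim L_V$, which gives the last statement of (a).
\end{proof}

\begin{lemma}\label{spreading}
Let $\Omega$ be $h$-regular with excess $\delta$, let $\mathcal L$ be suitable for $(h,\delta)$, and take checks as in Lemma~\ref{checks}. For $\omega\in\Omega$, let $\Lambda(\omega)$ be a translate of a member of $\mathcal L$, such that $\xi_X(\omega)$ determines $\Lambda(\omega)_{\wh X}$. For each step $\sigma=(X,Y,D)$, let $\iota_\sigma:\Omega_Y\to\F^{\delta(Y)-\delta(X)}$ be bijective on every cell. Call $(\omega,v)$ admissible if $v\in\Lambda(\omega)$, the plain checks vanish at $v$, and $\psi_\sigma(v)=\iota_\sigma(\xi_Y(\omega))$ for all $\sigma$. Then
\[C=\{(w(\omega),v):(\omega,v)\text{ is admissible}\}\]
is an almost affine code on the alphabet $A\times\F^N$, with matroid $M(h)$.
\end{lemma}

\begin{proof}
Fix a step $\sigma=(X,Y,D)$. For an admissible pair, the data $\xi_X(\omega)$, $v_{\wh X}$, $w(\omega)_D$ and $v_D$ determine a cell and the value $\psi_\sigma(v)$, hence $\xi_Y(\omega)$. They then determine $\Lambda(\omega)_{\wh Y}$ and the values of all checks with place contained in $Y$, hence $v_{\wh Y}$. Following a chain of steps from $\emptyset$, we get $|C_{\wh Y}|\leqslant|A\times\F^N|^{h(Y)}$ for all $Y$. So $|C_S|\leqslant|A\times\F^N|^{r_h(S)}$ for all $S$.

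Conversely, let $(\omega,v)$ be admissible, and prescribe $a\in A^D$ and $a'\in(\F^N)^D$. Choose $\omega'$ with
\[\xi_X(\omega')=\xi_X(\omega),\qquad w(\omega')_D=a,\qquad\iota_\sigma(\xi_Y(\omega'))=\psi_\sigma(v_{\wh X},a').\]
By Lemma~\ref{checks}(a), there is $v'\in\Lambda(\omega')$ with $v'_{\wh X}=v_{\wh X}$ and $v'_D=a'$, at which the checks listed there take the values required by $\omega'$. The checks in $\psi_\sigma$, and those with place contained in $X$, take the required values automatically. So $(\omega',v')$ is admissible. When $X=\emptyset$, no initial pair is needed. By Lemma~\ref{steps}(b), the projection of $C$ to any basis of $M(h)$ is therefore onto. This gives the opposite bound on $|C_S|$.
\end{proof}

\subsection{From measures to regular systems}

\begin{lemma}\label{uniform}
Let $\Omega$ be a system over $A$, and let $\mu$ be a probability measure on it that is positive at every point and balanced at every step. Let $\U$ be a nonempty family of subsets of $E$, closed under subsets, and let $d_0\geqslant1$ be an integer. Assume the following.
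\begin{enumerate}
\item[(i)] For $X\in\U$, $\xi_X$ is uniformly distributed, and $|\Omega_X|=|A|^{h(X)}q^{\delta(X)}$ with $\delta(X)$ an integer.
\item[(ii)] For all $Y$, the numbers $\mu\{\xi_Y=y\}$ are integer multiples of $|A|^{-h(Y)}q^{-d_0}$.
\item[(iii)] For $Y\notin\U$ and $y\in\Omega_Y$, there is a probability measure $\lambda_y$ supported on $\xi_Y^{-1}(y)$ that is balanced at all steps from supersets of $Y$. For $W\supset Y$, the numbers $\lambda_y\{\xi_W=x\}$ are integer multiples of $|A|^{h(Y)-h(W)}q^{-d_0}$.
\end{enumerate}
Then there is an $h$-regular system $\Omega^*$ of tuples $(\omega,(s_Y)_{Y\notin\U})$, with $s_Y\in\N$, with the same map $w$ and with $\xi^*_X=(\xi_X,(s_Y)_{Y\subset X})$. It contains $(\omega,0)$ for every $\omega\in\Omega$. Its excess extends $\delta$, and satisfies
\[\delta(E)\leqslant10^{2^n}d_0,\qquad\delta(Y)-\delta(X)\geqslant d_0\quad\text{for }X\subsetneq Y,\ Y\notin\U.\]
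\end{lemma}

\begin{proof}
Let $Y$ be a minimal set outside $\U$. We add the label $s_Y$ in such a way that the assumptions hold for $\U\cup\{Y\}$, with $\delta(Y)=2d_0$ and with $10d_0$ in place of $d_0$. By (ii), $\delta\leqslant d_0$ on $\U$, so repeating this proves the lemma.

Following chains of steps from $\emptyset$ to $Y$ and from $Y$ to $E$, balance gives
\[\mu\{\xi_Y=y\}\leqslant|A|^{-h(Y)},\qquad\lambda_y(\omega)\leqslant|A|^{h(Y)-h(E)}.\]
Put $d=2d_0$ and $\eta=|A|^{-h(Y)}q^{-d}$. Then $\mu\{\xi_Y=y\}=k_y\eta$ for an integer $k_y$ with $1\leqslant k_y\leqslant q^d$. For $0\leqslant s<k_y$, choose integer multiples $p_y(s)$ of $q^{-3d}$ that have sum $1$ and are within $q^{-3d}$ of $1/k_y$. On the pairs $(\omega,s)$ with $0\leqslant s<k_y$, where $y=\xi_Y(\omega)$, define
\[\mu'(\omega,s)=p_y(s)\mu(\omega)+\eta\,(1-k_yp_y(s))\,\lambda_y(\omega).\]
By (ii) for $E$, the first term is at least $(q^{-d}-q^{-3d})q^{-d}|A|^{-h(E)}$. The second is at most $q^{-3d}|A|^{-h(E)}$ in absolute value. So $\mu'$ is positive.

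Summing over $s$ gives $\mu$. Hence nothing changes for sets that do not contain $Y$, or for steps from such sets. For steps from supersets of $Y$, the values $y$ and $s$ are fixed, and both terms are balanced. Each $(y,s)$ has probability $\eta$, which gives (i). The formula gives (ii) with $5d=10d_0$. For (iii), we use the old measures with a constant label. For a set containing $Y$ this is the prescribed label, and otherwise it is $0$.
\end{proof}

\subsection{Proof of Theorem~\ref{lifting}}

\subsubsection{Parameters and types}

Let $m$ be the number of nonzero levels, and put $R=mt$. Write $u_*$ for the given value of $u$. By (H1), $\eps u_*$ is an integer. Let $K\geqslant R$ be a multiple of $u_*$. We replace each $P_c$ by a direct sum of copies of itself, with $\Gamma$ acting diagonally, so that $u=K$ in (H2). Put
\[d_0=uR(2h_1(E)+nb)+K\log_2|\Gamma|+2.\]
Let $N$ be the least multiple of $u_*$ with $\eps N\geqslant2t\,10^{2^n}d_0$. We replace $L$ by a direct sum of copies of itself, so that (H1) holds with $N$ in place of $u$. As $N=O(K)$ and $uK=K^2$, we can fix $K$ so large that
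\begin{equation}\label{room}
\eps uK\geqslant2tN\rho(E).
\end{equation}
Only now do we choose the field. We extend scalars to a field $\F\supset\F_0$ whose size $q$ is large in terms of all these parameters.

A \emph{type of level $c$} is a code $\gamma P_c$ with $\gamma\in\Gamma$. A \emph{top type} is one of level $\ell(E)$. After applying generic blockwise maps and conjugating $\Gamma$, we may assume that $L$ and all types are well split. The types of one level form an orbit of a $2$-group. So their number is a power of $2$, the number of their projections to $\wh X$ is a power of $2$, and each projection occurs equally often. Until Section~\ref{subcode}, all steps are steps of $h_1$.

\begin{lemma}\label{types}
Let $T$ be a type of level $c$, and let $\sigma=(X,Y,D)$ be a step.
\begin{enumerate}
\item[(a)] The projection $T_{\wh Y}\to T_{V_\sigma}$ is injective.
\item[(b)] If $c\leqslant\ell(X)$, then $T_{V_\sigma}=T_{\wh X}\times(\F^u)^D$.
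\item[(c)] If $c>\ell(X)$, there are a type $T'$ of level $\ell(X)$ with $T'_{\wh X}=T_{\wh X}$, and an injection $T\to T'$ that preserves the coordinates in $V_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the formula for $\dim T_{V_\sigma}$ it is enough to take $X\subset W\subset Y$, so
\[\dim T_{V_\sigma}=u\min_{X\subset W\subset Y}\big(h_1(W)+|D\sm\wh W|-\min(\ell(W),c)\big).\]
By Lemma~\ref{steps}(a), the minimum is attained at $Y$, and also at $X$ if $c\leqslant\ell(X)$. This gives (a) and (b). In (c), the type $T'$ exists by (H3), and $T_{V_\sigma}\subset T'_{V_\sigma}$ by (b). By (a) and (H2), the kernel of the projection to $V_\sigma$ has dimension $u(h_1(E)-h_1(Y))$ in $T'$, and at most this dimension in $T$. So the injection exists.
\end{proof}

\subsubsection{A balanced measure}

Let $A=(\F^u)^K$, and call its $K$ factors \emph{columns}. Let $Z\subset A$ be a Reed--Solomon code of dimension $uR$ whose projection to any $R$ columns is onto. An element $\omega$ of the system $\Omega$ consists of:
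\begin{itemize}
\item types $T_1,\dots,T_K$, and words $x_k\in T_k$;
\item a mask $z\in Z^{\wh E}$;
\item further top types $T_k$ for $K<k\leqslant K\log_2q$, which only serve to make certain cardinalities powers of $q$.
\end{itemize}
We put $w(\omega)=(x_1,\dots,x_K)+z$. The map $\xi_X$ replaces all the types, the words and the mask by their projections to $\wh X$.

Call $\omega$ \emph{special} if all its types are top types. Its \emph{tag} $\beta$ is the list of all its types together with $z$, and $\beta_X$ is the list of their projections to $\wh X$. As $\beta$ runs through the tags of special elements, $\beta_X$ takes $q^{\alpha(X)}$ values, each equally often, where $\alpha(X)$ is an integer and
\[\alpha(X)\leqslant\alpha(E)\leqslant K\log_2|\Gamma|+uRnb\leqslant d_0.\]

\begin{lemma}\label{measure}
There is a measure $\mu$ on $\Omega$ satisfying the assumptions of Lemma~\ref{uniform} for $h_1$, where $\U$ is the family of unqualified sets and $\delta=\alpha$ on $\U$.
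\end{lemma}

\begin{proof}
For a type $T$, let $[T]$ be the measure giving mass $q^{-uh_1(E)}$ to each pair $(T,x)$ with $x\in T$. Its total mass is $q^{-uc}$ if $T$ has level $c$. In the situation of Lemma~\ref{types}(c), let $[T]_\sigma$ be the image of $[T]$ under the injection. Then $0\leqslant[T]_\sigma\leqslant[T']$, and
\begin{equation}\label{cancel}
[T]-[T]_\sigma\text{ has image zero under }(T,x)\mapsto(T_{\wh X},x_{V_\sigma}).
\end{equation}

For $\TT=(T_1,\dots,T_K)$, let $[\TT]$ be the product of the measures $[T_k]$ and the uniform probability measure on the mask and the further types. Let $c(\TT)$ be the largest level that occurs at least $t$ times in $\TT$, or $0$ if there is none. For each step $\sigma$ from a set $X$ with $\ell(X)<c(\TT)$, choose a column $k_\sigma$ of level $c(\TT)$, using different columns for different steps. Let $\nu_\TT$ be the signed measure obtained from $[\TT]$ by replacing each factor $[T_{k_\sigma}]$ by $[T_{k_\sigma}]-[T_{k_\sigma}]_\sigma$. Call a column \emph{exceptional} if it was chosen or has level above $c(\TT)$. There are at most $R$ exceptional columns.

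\emph{Balance.} Let $(X,Y,D)$ be a step. If $\ell(X)<c(\TT)$, then $\nu_\TT$ has image zero under $(\xi_X,w_D)$, by (\ref{cancel}). Otherwise, fix $\xi_X$ and the whole content of the exceptional columns. What remains of $\nu_\TT$ is a multiple of a uniform measure. By Lemma~\ref{types}(b), the words in the other columns are uniform on $D$, independently of the mask. The mask is uniform on $D$ in the exceptional columns. Hence $w_D$ is uniform. So $\nu_\TT$ is balanced at every step.

\emph{Positivity.} Number the levels $0,\dots,m$ in increasing order, and let $|\TT|$ be the sum of the numbers of the levels of $T_1,\dots,T_K$. On expanding the product, $\nu_\TT-[\TT]$ becomes a sum of fewer than $2^t$ terms. Each is bounded in absolute value by some $[\TT']$ with $|\TT'|<|\TT|$. There are at most $((m+1)|\Gamma|)^K$ tuples. So, with $a=2^{t+1}((m+1)|\Gamma|)^K$, the measure
\[\mu_0=\sum_\TT a^{Km-|\TT|}\nu_\TT\]
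is positive at every point of $\Omega$. Only the tuples with $c(\TT)=0$ contribute to its total mass $\theta$, and for them $\nu_\TT=[\TT]$. Thus $\theta$ is an integer multiple of $q^{-uRh_1(E)}$, and is bounded independently of $q$. Let $\pi$ be the average of the measures $[\TT]$ over the tuples of types of level $0$. For large $q$, the number of these tuples divides $q$, and
\[\mu=q^{-1}\big(\mu_0+(q-\theta)\pi\big)\]
is a positive balanced probability measure.

\emph{Condition (i).} Let $X$ be unqualified. There is a step from $X$, so $\nu_\TT$ has image zero under $\xi_X$ if $c(\TT)>0$. The coefficients of the other terms depend only on the levels in $\TT$. By (H3), the types of each level project uniformly onto the same orbit of codes, of dimension $uh_1(X)$. So $\xi_X$ is uniform on $|A|^{h_1(X)}q^{\alpha(X)}$ values.

\emph{Condition (ii).} If $\ell(Y)<c(\TT)$, then $Y\neq E$, so there is a step from $Y$, and $\nu_\TT$ has image zero under $\xi_Y$. Otherwise, consider $\nu_\TT\{\xi_Y=y\}$. By (H2), each column that is not exceptional contributes a factor $0$ or $q^{-uh_1(Y)}$. Each exceptional column contributes an integer multiple of $q^{-uh_1(E)}$. The mask and the further types contribute an integer multiple of $q^{-\alpha(E)}$. The coefficient of $\nu_\TT$ in $\mu$ is an integer multiple of $q^{-uRh_1(E)-2}$. Now (ii) follows from the choice of $d_0$.

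\emph{Condition (iii).} Given $y\in\Omega_Y$, use (H3) to choose a tuple $\TT$ of types of level at most $\ell(Y)$ that have the projections prescribed by $y$. Let $\lambda_y$ be $[\TT]$ conditioned on $\xi_Y=y$. It is balanced at steps from supersets of $Y$, by Lemma~\ref{types}(b). For $W\supset Y$, the columns together contribute a factor $0$ or $|A|^{h_1(Y)-h_1(W)}$ to $\lambda_y\{\xi_W=x\}$. The remaining data contribute an integer multiple of $q^{-\alpha(E)}$.
\end{proof}

\subsubsection{The code}

Lemmas~\ref{uniform} and~\ref{measure} give an $h_1$-regular system $\Omega^*$, with excess $\delta$. By (H1) and the choice of $N$, the family $\{L\}$ is suitable for $(h_1,\delta)$, with all $e_W=\eps N$. We apply Lemma~\ref{spreading} with $\Lambda=L$, and choose the maps $\iota_\sigma$ as follows.

Call an element of $\Omega^*_Y$ special if it is the image of $(\omega,0)$ with $\omega$ special. Let $\sigma=(X,Y,D)$ be a step. Each value of $\beta_X$ extends to $q^{\alpha(Y)-\alpha(X)}$ values of $\beta_Y$, and
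\[\alpha(Y)-\alpha(X)\leqslant\delta(Y)-\delta(X).\]
Indeed, there is equality if $Y$ is unqualified, and otherwise the right side is at least $d_0$. So there is a map $\beta_Y\mapsto\iota^0_\sigma(\beta_Y)\in\F^{\delta(Y)-\delta(X)}$ that is injective for each fixed $\beta_X$.

Two special elements of one cell with the same $\beta_Y$ are equal. For they have the same mask on $\wh Y$, hence the same words $x_k$ on $V_\sigma$, and Lemma~\ref{types}(a) applies. Therefore $\iota^0_\sigma$ is injective on the special elements of each cell. We extend it to a map $\iota_\sigma$ that is bijective on each cell.

This gives an almost affine code $C_1$ on the alphabet $A\times\F^N$, with matroid $M(h_1)$. For the tag $\beta$ of a special element, put
\[\Lambda(\beta)=(T_1\times\dots\times T_K)+z.\]
Let $L(\beta)$ be the set of $v\in L$ at which the plain checks vanish and $\psi_\sigma(v)=\iota^0_\sigma(\beta_Y)$ for all $\sigma$. By construction,
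\begin{equation}\label{inside}
\Lambda(\beta)\times L(\beta)\subset C_1.
\end{equation}

\subsubsection{The subcode}\label{subcode}

Let $\Omega'$ be the set of pairs $(\beta,v)$, where $\beta$ is the tag of a special element and $v\in L(\beta)$. It is a system over the alphabet $\F^N$, with $w'=v$ and $\xi'_X=(\beta_X,v_{\wh X})$.

\begin{lemma}\label{second}
The system $\Omega'$ is $h_2$-regular. Its excess $\delta'$ vanishes on the unqualified sets and is at most $N\rho(E)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{checks}(b) with $D=\emptyset$, both to $\emptyset$ and to $X$. It shows that all checks are independent on $L$, and that $L(\beta)_{\wh X}$ is cut out of $L_{\wh X}$ by the checks with place contained in $X$. This set depends only on $\beta_X$, and has $q^{Nh_1(X)-\delta(X)}$ elements. So $\xi'_X$ has fibres of equal size, and $|\Omega'_X|=q^{Nh_2(X)+\delta'(X)}$ with
\[\delta'=N\rho+\alpha-\delta.\]
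We have $\alpha\leqslant\delta$, with equality on the unqualified sets. This gives the claims about $\delta'$.

Let $\sigma=(X,Y,D)$ be a step of $h_2$. If $Y$ is unqualified, it is also a step of $h_1$. Then $\beta_X$ and $\psi_\sigma(v)$ determine $\beta_Y$, and by Lemma~\ref{checks}(a) the map $\Omega'_Y\to\Omega'_X\times(\F^N)^D$ is injective. The two sets have the same size, so the counting measure is balanced at $\sigma$.

If $Y$ is qualified, we claim that $|D\cap\wh W|<h_1(W)-h_1(X)$ for all $W\supsetneq X$. Put $W'=W\cap Y$. The claim is clear if $W'=X$. Otherwise
\[|D\cap\wh W|\leqslant h_2(W')-h_2(X)\leqslant h_1(W')-h_1(X)\leqslant h_1(W)-h_1(X).\]
The first inequality is strict if $W'\neq Y$. The second is strict if $W'=Y$, since $\rho$ is steep. By Lemma~\ref{checks}(b), $v_D$ is therefore uniform for each fixed $\beta$ and $v_{\wh X}$.
\end{proof}

The products $T_1\times\dots\times T_K$ of top types are well split, since all factors are well split and have the same dimensions on unions of blocks. By (H2), their projections to $\wh X$ have dimension
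\[uK(h_1(X)-\ell(X))=uKh_2(X)+\eps uKg(X).\]
By (\ref{room}) and Lemma~\ref{second}, they form a suitable family for $(h_2,\delta')$, with $e_W=\eps uK$ for qualified $W$ and $e_W=0$ otherwise. This family has at most $|\Gamma|^K$ members, a number independent of $q$. Also, $\beta_X$ determines $\Lambda(\beta)_{\wh X}$.

So Lemma~\ref{spreading} applies to $\Omega'$ and the translates $\Lambda(\beta)$, with new checks and any choice of bijections on the cells. It gives an almost affine code $C_2$ on the alphabet $\F^N\times A$, with matroid $M(h_2)$. Each of its words lies in some $L(\beta)\times\Lambda(\beta)$. After interchanging the two factors of the alphabet, (\ref{inside}) gives $C_2\subset C_1$. This proves Theorem~\ref{lifting}.\qed

\section{Access structures and the wire-tap channel}\label{appl}

\subsection{The demi-matroids of pairs}

\begin{theorem}\label{main}
Let $\rho:2^E\to\N$ be steep, and let $b=4n(\rho(E)+1)$. Over some finite alphabet there is a pair $C_2\subset C_1$ of almost affine codes, with $n$ blocks of length $b$, such that
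\[r_1(\wh X)-r_2(\wh X)=\rho(X)\quad\text{for all }X\subset E.\]
Each of the two matroids is the matroid of a multilinear code.
\end{theorem}

\begin{proof}
Put $\kappa=\rho(E)+1$. For nonempty $X$ let $h_1(X)=\kappa h_0(X)-1$, let $h_1(\emptyset)=0$, and let $h_2=h_1-\rho$. Both have the form $\kappa h_0-\varphi$ with $0\leqslant\varphi\leqslant\kappa$. For $i\notin X$ we have $h_0(X\cup\{i\})-h_0(X)=4(n-|X|)$. So the first differences of $h_1$ and $h_2$ are at least $3\kappa$, and their second differences are at most $-2\kappa$. Hence they are strict polymatroids, and $h_1(\{i\})=b-1$.

In Proposition~\ref{family}, take $L=P(\varphi_L)$ and $P_c=P(\varphi_c)$, where for nonempty $X$
\[\varphi_L(X)=1-\eps(2^{|X|}-1),\qquad\varphi_c(X)=1+\min(\ell(X),c).\]
Part (a) gives (H1) and (H2). Part (b) gives (H3), since $\ell$ is nondecreasing. Theorem~\ref{lifting} now gives the pair. Finally, a well split image of $P(\kappa h_0-h_j)$ over a large field is a multilinear code with matroid $M(h_j)$.
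\end{proof}

\begin{corollary}\label{access}
For every access structure on $n$ participants and every integer $k\geqslant0$, there is a pair with $b=4n(k+n+1)$ such that $r_1(\wh X)-r_2(\wh X)$ is $k+|X|$ on the qualified sets and $0$ on the others. In particular, every access structure is detected by a pair of length $4n^2(n+1)$.
\end{corollary}

\begin{proof}
This function is steep.
\end{proof}

\begin{corollary}\label{demi}
For every demi-matroid $(E,r)$ of rank $l\geqslant1$, there is a pair with $b=4n(n+1)(l+1)$ such that
\[r(X)=\left\lfloor\frac{r_1(\wh X)-r_2(\wh X)}{n+1}\right\rfloor\quad\text{for all }X\subset E,\]
and $(C_1)_{\wh X}=(C_2)_{\wh X}$ whenever $r(X)=0$.
\end{corollary}

\begin{proof}
Take $\rho(X)=(n+1)r(X)+|X|$ if $r(X)>0$, and $\rho(X)=0$ otherwise.
\end{proof}

\begin{remark}
Our proof needs steepness to make $\ell$ nondecreasing. We do not know whether blocks of polynomial length can give every demi-matroid exactly, without the rounding in Corollary~\ref{demi}.
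\end{remark}

\subsection{Lower bounds}

We use two known results. By~\cite{Kh}, there is an explicit family of access structures on $n$ participants for which every multilinear secret sharing scheme, over every finite field, has a share $2^{\Omega(n)}$ times as long as the secret. By~\cite{Cs}, there is a family of access structures with the following property. If $p$ is a polymatroid on $E\cup\{0\}$, and $p(X\cup\{0\})-p(X)$ is $0$ for qualified $X$ and $k$ for unqualified $X$, then $\max_{i\in E}p(\{i\})=\Omega(kn/\log n)$.

\begin{proposition}\label{lower}
\begin{enumerate}
\item[(a)] A multilinear pair that detects an access structure of the first family has $b=2^{\Omega(n)}$.
\item[(b)] If a pair of almost affine codes detects an access structure of the second family, and $r_1(\wh X)-r_2(\wh X)\geqslant k\geqslant1$ for all qualified $X$, then $b/k=\Omega(n/\log n)$.
\end{enumerate}
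\end{proposition}

\begin{proof}
(a) Let the alphabet be $\F^u$. After extending the field, there is a subspace $U\subset C_1$ of dimension $u$ that injects into $(C_1)_{\wh X}/(C_2)_{\wh X}$ for every qualified $X$. Share a secret $s\in U$ by handing out the blocks of $s+c$, with $c$ uniform in $C_2$. A qualified set recovers $s$. An unqualified set $X$ sees a uniform word of $(C_2)_{\wh X}=(C_1)_{\wh X}$. This scheme is multilinear, and its shares are $b$ times as long as the secret.

(b) Put $p(X)=\min(r_1(\wh X),r_2(\wh X)+k)$ and $p(X\cup\{0\})=r_2(\wh X)+k$. The minimum of two submodular functions with monotone difference is submodular, and $p(X\cup\{0\})-p(X)$ is nonnegative and nonincreasing in $X$. So $p$ is a polymatroid of the required kind, and $p(\{i\})\leqslant b$.
\end{proof}

Thus almost affine pairs can be exponentially shorter than multilinear ones. In Corollary~\ref{access} the ratio $b/k$ tends to $4n$ as $k$ grows, and by (b) this is optimal in the worst case up to a factor $O(\log n)$.

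\subsection{An example}

In a wire-tap scheme of the kind studied in~\cite{JV}, the larger code is partitioned into subcodes with the same matroid, one for each message. We finish with a pair whose two matroids cannot come from any such scheme.

\begin{theorem}\label{nocosets}
There is a pair of almost affine codes with the following property. There are no finite random variables $S$ and $(W_j)_{j\in\wh E}$, and no base of logarithms, for which
\[H(W_{\wh X})=r_1(\wh X)\quad\text{and}\quad H(W_{\wh X}\mid S)=r_2(\wh X)\quad\text{for all }X\subset E.\]
In particular, no almost affine code with rank function $r_1$, over any alphabet, can be partitioned into almost affine codes with rank function $r_2$.
\end{theorem}

\begin{proof}
Let $n=4$. Consider the two binary linear codes $G$ and $G'$ whose blocks are
\[\begin{array}{c|cccc}
&1&2&3&4\\\hline
G&(x_3+x_4,\,0)&(x_1,x_2)&(x_1,x_3)&(x_2,x_4)\\
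G'&(x_1,\,0)&(x_1,x_2)&(x_1,x_3)&(x_1,\,x_2+x_3)
\end{array}\]
They are modelled on a deletion and a contraction of the V\'amos matroid. Let $d(X)$ and $d'(X)$ be the dimensions of their projections to the blocks of $X$. Then $f=d-d'$ is $0$ on the subsets of $\{1\}$, $\{2,3\}$ and $\{2,4\}$, and $1$ on all other sets. The projections of $G$ and $G'$ to $\{1\}$ and to $\{2,3\}$ are equal. Their projections to $\{2,4\}$ differ by the interchange of the two coordinates of block $2$.

Let $h_1^0,h_2^0,b^0,u,\Gamma^0,L^0,P_c^0$ be the data in the proof of Theorem~\ref{main} for the steep function $|X|f(X)$. Extend $G$ and $G'$ to $\F_0$. For a positive integer $\lambda$, put
\[h_1=h_1^0+\lambda d,\qquad h_2=h_2^0+\lambda d',\qquad b=b^0+2\lambda.\]
These are strict polymatroids with a steep difference, and each nonzero level $c$ becomes $c+\lambda$. Take
\[L=L^0\oplus G^{\oplus\lambda u},\qquad P_0=P_0^0\oplus G^{\oplus\lambda u},\qquad P_{c+\lambda}=P_c^0\oplus(G')^{\oplus\lambda u}\quad(c>0).\]
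Let $\Gamma$ be the product of $\Gamma^0$ and the group of order $2$ that performs the interchange in all copies. Then (H1)--(H3) hold, so there is a pair with matroids $M(h_1)$ and $M(h_2)$.

Suppose that the random variables exist. Write $B_i$ for the tuple of variables of block $i$, and put $B=(S,B_1)$. The Zhang--Yeung inequality~\cite{ZY} states that
\[2I(B;B_2)\leqslant I(B_3;B_4)+I(B_3;B,B_2)+3I(B;B_2\mid B_3)+I(B;B_2\mid B_4).\]
The entropy $H(S)$ cancels in each term, so each term is a linear function of $(h_1,h_2)$. At $(d,d')$ the left side is $2$, and the four terms on the right are $0$, $1$, $0$ and $0$. At $(h_1,h_2)$ the left side minus the right side is therefore $\lambda$ plus a constant. This is a contradiction for large $\lambda$.

For the last statement, a partition would give such random variables: take $W$ uniform on the code, and let $S$ be the class that contains it.
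\end{proof}

\end{document}
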